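\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\INDEP}{\mathcal{I}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Correlation Gap Bound\\ for Cost-Sharing Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal, Ding, Saberi and Ye proved that a non-decreasing set function with a cross-monotone, $\beta$-budget balanced, weakly $\eta$-summable cost-sharing scheme has correlation gap at most $\eta\beta\frac{e}{e-1}$. We give a short, elementary proof of this theorem in its full generality. Elements are drawn at random, one at a time, and each pays its cost share on arrival. In expectation, each draw closes at least a $1/n$ fraction of the gap between the total payment and its target, where $n$ is the number of elements. After a Poisson number of draws, at most a $1/e$ fraction remains and the drawn set has a product distribution. The proof needs no splitting of elements, no structure of the worst-case distribution, and no differential equation.
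\end{abstract}

\section{Introduction}
In many stochastic optimization problems, a decision $x\in C$ is taken first, a random set $S\subseteq V$ of demands appears afterwards, and a cost $f(x,S)$ is paid. Suppose that only the marginal probabilities $p_i=\Pr(i\in S)$ are known. A cautious planner, following Scarf \cite{scarf}, solves
\begin{equation}\label{eq:robust}
\min_{x\in C}\ g(x),\qquad g(x)=\max_{\mathcal D}\ \E_{S\sim\mathcal D}[f(x,S)],
\end{equation}
where $\mathcal D$ ranges over the distributions with these marginals. It is usually easier to pretend that the demands are independent. Agrawal, Ding, Saberi and Ye \cite{adsy10} introduced the \emph{correlation gap} to measure the resulting loss. Their main theorem bounds it by $\eta\beta\frac{e}{e-1}$ for every non-decreasing function with an $(\eta,\beta)$-cost-sharing scheme.

The only proof of the full theorem that we know of is the original one, which the survey \cite{le} also follows. It first treats instances whose worst-case distribution is uniform on the blocks of a partition. A general instance with rational marginals is brought to that form by splitting elements into copies. One must then show that splitting preserves the worst-case cost and does not raise the independent cost, and construct a cost-sharing scheme for the copies. The new scheme is only partly cross-monotone, so the special case has to be checked again. The journal version \cite{adsy12} has a bound of $2\beta$ that needs no summability, but this does not give the theorem when $\eta<2(1-1/e)$.

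For submodular functions, where $\eta=\beta=1$, there is an earlier and shorter proof by Calinescu, Chekuri, P\'al and Vondr\'ak \cite{ccpv}; see also the account in \cite{hklv}. They let element $i$ arrive by a Poisson clock of rate $p_i$, and solve a differential inequality for the expected value of $f$. That inequality rests on the diminishing increments of $f$, which are not available in general.

The proof given here has two ingredients:
\begin{itemize}
\item {\it Payments in order of arrival:} We order the elements by their arrival, and follow the sum of the shares that they pay on arriving, in place of $f$. This sum satisfies the one inequality for which \cite{ccpv} needs submodularity (Lemma \ref{lem:gain}). The instance and its cost-sharing scheme are never modified, so the partition case and the whole reduction to it are no longer needed.

\item {\it One identity used twice:} A one-step recursion replaces the continuous-time process and its differential inequality. The identity $\E[(1-z/n)^N]=e^{-z}$, for a Poisson variable $N$ of mean $n$, then supplies both the constant $1-1/e$ and the independence.
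\end{itemize}

Several ideas are borrowed. The sum of shares along an ordering is the quantity in the summability condition of Roughgarden and Sundararajan \cite{rs}. It is used in \cite{adsy10} for one fixed ordering of the split instance, and the estimate in Lemma \ref{lem:gain} is modelled on the one made there for a block of the partition. The overall plan and the submodular case of Lemma \ref{lem:gain} come from \cite{ccpv}, and our draws are the standard discrete-time form of their clocks. The recursion is the one in the analysis of the greedy algorithm by Nemhauser, Wolsey and Fisher \cite{nwf}. What we add is the observation that, with the ordering chosen by the random process, these pieces prove the general theorem directly. No result of these papers is assumed.

Section 2 defines the correlation gap. Section 3 gives the cost-sharing conditions and states the theorem, and Section 4 proves it.

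\section{Correlation Gap}
An instance $(f,V,\{p_i\})$ consists of a cost function, a ground set of $n\ge1$ elements, and real numbers $p_i\in[0,1]$. Fix a decision $x$ and write $f(S)$ for $f(x,S)$. Let
\[
\LP=\max_{\mathcal D}\ \E_{S\sim\mathcal D}[f(S)],
\qquad
\INDEP=\E_{S\sim\mathcal D^I}[f(S)].
\]
The maximum is over all distributions with marginals $\{p_i\}$, and $\mathcal D^I$ is the one under which the elements appear independently. The \emph{correlation gap} at $x$ is $\LP/\INDEP$. To cover the case $\INDEP=0$, we read ``the gap is at most $\kappa$'' as $\LP\le\kappa\,\INDEP$.

\section{Functions with a cost-sharing scheme}
The cost shares of \cite{adsy10} may depend on an ordering of the set being served. We represent a set with an ordering as a \emph{list} $\sigma=(i_1,\ldots,i_m)$ of distinct elements of $V$, possibly empty, and write $f(\sigma)$ for the cost of the underlying set. A \emph{sublist} is obtained by deleting elements and keeping the order of the rest.

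A cost-sharing scheme assigns a real number $\chi(i,\sigma)$ to each element $i$ of each list $\sigma$. If the elements of $\sigma$ arrive in order, and each pays its share in the list formed so far, the total payment is
\begin{equation}\label{eq:phi}
\Phi(\sigma)=\sum_{\ell=1}^{m}\chi\big(i_\ell,(i_1,\ldots,i_\ell)\big),
\qquad \Phi(\emptyset)=0.
\end{equation}
For $\eta,\beta>0$, the scheme is an \emph{$(\eta,\beta)$-cost-sharing scheme} for $f$ if the following hold for all lists $\sigma$ and $\tau$.
\begin{enumerate}
\item {\it $\beta$-budget balance:} $f(\sigma)/\beta\le\sum_{i\in\sigma}\chi(i,\sigma)\le f(\sigma)$.
\item {\it Cross-monotonicity:} $\chi(i,\tau)\le\chi(i,\sigma)$ whenever $\sigma$ is a sublist of $\tau$ and $i\in\sigma$.
\item {\it Weak $\eta$-summability:} $\Phi(\sigma)\le\eta f(\sigma)$.
\end{enumerate}
These are exactly the conditions of \cite{adsy10}, with the pair $(S,\sigma_S)$ written as one list.

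\begin{theorem}[{\cite[Theorem 1]{adsy10}}]\label{th:main}
Let $(f,V,\{p_i\})$ be an instance such that, for each feasible $x$, the function $f(x,\cdot)$ is non-decreasing and has an $(\eta,\beta)$-cost-sharing scheme. Then at each feasible $x$,
\[
\LP\ \le\ \eta\beta\,\frac{e}{e-1}\ \INDEP .
\]
\end{theorem}

As in \cite{adsy10}, the theorem yields an approximation for the robust problem.

\begin{corollary}
Under the same hypotheses, a decision $x_I$ that minimizes the expected cost under $\mathcal D^I$ solves \eqref{eq:robust} within a factor $\kappa=\eta\beta\frac{e}{e-1}$.
\end{corollary}

Indeed, for every feasible $x$,
\[
g(x_I)\le\kappa\,\E_{\mathcal D^I}[f(x_I,S)]\le\kappa\,\E_{\mathcal D^I}[f(x,S)]\le\kappa\,g(x).
\]

\noindent{\bf Example 1.} ({\it Tightness, from \cite{adsy10}})
Let every non-empty set cost $1$, let the empty set cost $0$, and let $p_i=1/n$. Charging the whole cost to the first element of each list is a $(1,1)$-cost-sharing scheme. A uniformly random singleton shows that $\LP=1$, while $\INDEP=1-(1-1/n)^n$ tends to $1-1/e$. So the constant $\frac{e}{e-1}$ cannot be lowered. \qed

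\section{Proof of Theorem \ref{th:main}}
We grow a random list and compare its total payment $\Phi$ with the target $\LP/\beta$. Lemma \ref{lem:gain} shows that a list far below the target gains a lot from one more random element. We then apply it a Poisson number of times.

Let $\sigma+i$ be the list $\sigma$ with $i$ appended at the end, or $\sigma$ itself if $i\in\sigma$. By \eqref{eq:phi}, the increment $\Phi(\sigma+i)-\Phi(\sigma)$ is $\chi(i,\sigma+i)$ if $i\notin\sigma$, and $0$ otherwise.

\begin{lemma}\label{lem:gain}
For every list $\sigma$,
\[
\frac{\LP}{\beta}\ \le\ \Phi(\sigma)+\sum_{i\in V}p_i\big(\Phi(\sigma+i)-\Phi(\sigma)\big).
\]
\end{lemma}

\begin{proof}
Given $A\subseteq V$, let $\tau$ be $\sigma$ followed by the elements of $A\setminus\sigma$ in any order. Every prefix of $\sigma$ is a sublist of $\tau$, and so is $\sigma+i$ for every $i\in A\setminus\sigma$. Monotonicity of $f$, budget balance and cross-monotonicity give, in turn,
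\[
\frac{f(A)}{\beta}\ \le\ \frac{f(\tau)}{\beta}\ \le\ \sum_{i\in\tau}\chi(i,\tau)
\ \le\ \Phi(\sigma)+\sum_{i\in A\setminus\sigma}\chi(i,\sigma+i).
\]
The last sum equals $\sum_{i\in A}\big(\Phi(\sigma+i)-\Phi(\sigma)\big)$. Now average over $A$ drawn from the worst-case distribution, under which $\Pr(i\in A)=p_i$.
\end{proof}

\paragraph{Draw:} A draw returns element $i$ with probability $p_i/n$, and returns nothing with the remaining probability. Start from the empty list $\sigma_0$ and make independent draws. Put $\sigma_{k+1}=\sigma_k+i$ if draw $k+1$ returns $i$, and $\sigma_{k+1}=\sigma_k$ if it returns nothing.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $d_k=\LP/\beta-\E[\Phi(\sigma_k)]$. By Lemma \ref{lem:gain},
\[
d_k-d_{k+1}\ =\ \E\Big[\sum_{i\in V}\frac{p_i}{n}\big(\Phi(\sigma_k+i)-\Phi(\sigma_k)\big)\Big]\ \ge\ \frac{d_k}{n}.
\]
Since $d_0=\LP/\beta$, induction gives $d_k\le(1-1/n)^k\,\LP/\beta$, with the convention $0^0=1$.

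Stop after $N$ draws, where $N$ is Poisson with mean $n$ and independent of the draws. For every real $z$,
\begin{equation}\label{eq:poisson}
\E\big[(1-z/n)^N\big]\ =\ e^{-n}\sum_{k\ge0}\frac{(n-z)^k}{k!}\ =\ e^{-z}.
\end{equation}
Taking $z=1$ gives $\E[d_N]\le e^{-1}\LP/\beta$, that is, $\E[\Phi(\sigma_N)]\ge(1-1/e)\,\LP/\beta$.

Next take $z=\sum_{i\in B}p_i$ for a set $B\subseteq V$. One draw misses $B$ with probability $1-z/n$, so by \eqref{eq:poisson} the list $\sigma_N$ misses $B$ with probability $\prod_{i\in B}e^{-p_i}$. As this holds for every $B$, the elements appear in $\sigma_N$ independently, with probabilities $1-e^{-p_i}\le p_i$. Since $f$ is non-decreasing, $\E[f(\sigma_N)]\le\INDEP$. (Compare the nested sets $\{i:U_i<1-e^{-p_i}\}\subseteq\{i:U_i<p_i\}$ for independent uniform $U_i\in[0,1]$.)

Weak summability joins the two estimates:
\[
\Big(1-\frac1e\Big)\frac{\LP}{\beta}\ \le\ \E[\Phi(\sigma_N)]\ \le\ \eta\,\E[f(\sigma_N)]\ \le\ \eta\,\INDEP. \qedhere
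\]
\end{proof}

\end{document}
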